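\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\Z}{\mathbb Z}
\newcommand{\LTI}{\mathsf{LTI}}
\newcommand{\Laur}{\mathsf{Laur}}
\newcommand{\Sof}{\mathsf{Sof}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ihcor}{\mathbb{IH}^{\mathsf{Cor}}}
\newcommand{\ihlaur}{\mathbb{IH}^{\mathsf{Laur}}}
\newcommand{\G}{\mathcal G}
\newcommand{\TG}{\mathbb T_{\G}}
\newcommand{\TL}{\mathbb T^{L}_{\G}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\Run}{Run}
\DeclareMathOperator{\Path}{Path}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
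\newtheorem{definition}[theorem]{Definition}

\title{String diagrams for dynamical systems\\ beyond linearity and completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willems' behavioural theory of discrete systems rests on three hypotheses: linearity, time-invariance, and completeness, which says that finite windows decide whether a trajectory is allowed. Fong, Soboci\'nski and Rapisarda presented the prop of these behaviours by generators and equations. We extend their theorem to classes of behaviours that need not be complete and, over finite fields, need not be linear.

Over any field, we present the linear behaviours obtained when chosen wires are required to have a finite past or a finite future. Our main result, over a finite field, presents all behaviours recognised by finite automata with B\"uchi conditions at both ends of the time axis. The theory consists of finitely many equations, together with one for each member of a class of finite groups. It proves all valid equations exactly when every finite group is a quotient of a subgroup of some member of the class.

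It follows that this prop has no finite presentation. Over an infinite field, we show that the valid equations cease to be recursively enumerable once signals can be multiplied.
\end{abstract}

\section{Introduction}

This paper gives sound and complete equational theories for time-invariant systems outside the classical linear theory. We start from the theorem of Fong, Soboci\'nski and Rapisarda~\cite{FSR}, which axiomatises signal flow graphs on biinfinite streams over a field $k$. Those graphs denote the linear time-invariant (LTI) behaviours that are complete in the sense of Willems~\cite{Wi}. We need the word ``complete'' for equational theories, so we call such behaviours \emph{closed}.

Two small circuits show what this class leaves out. The first, taken from~\cite{FSR}, relates signals $x$ and $y$ by
\[
x_t+x_{t-1}=y_t+y_{t-1}.
\]
It is not a wire, because $x-y$ may alternate in sign for ever. It does act as a wire if both signals vanish in the distant past. The calculus of~\cite{FSR} cannot state this proviso, which is not a closed condition, while the Laurent series semantics of~\cite{BSZ} imposes it on all wires at once. Neither describes a network in which only some components start from rest.

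The second circuit is a latch over $\Z_2$, which stores $r_t$ whenever the clock $c$ ticks:
\[
b_{t+1}=c_tr_t+(1-c_t)b_t.
\]
Two latches with the same inputs may disagree, for instance when $c=0$. They must agree if $c$ ticks arbitrarily far back in time. Here the circuit is nonlinear, and the hypothesis is again not closed. Both observations become derivable equations between string diagrams in the theories below.

Since~\cite{FSR}, Fong and Zanasi~\cite{FZ} have explained its presentation by a universal construction that works over principal ideal domains, and Comfort and de Felice~\cite{CF} have recovered closed behaviours from finite observations. The closest completeness theorem to ours is due to Carette, de Visme, Ducros, Lutfalla and Moutot~\cite{CDDLM}. They treat \emph{sofic} relations, the closed behaviours of finite nondeterministic machines. Their calculus has a generator for every finite relation, and a simulation principle that identifies two machines whenever a suitable relation exists between their states. We replace this principle by explicit equations, determine which families of these equations suffice, and remove the restriction to closed behaviours.

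The technical task is to eliminate hidden signals. In the linear theory this rests on the surjectivity of nonzero polynomials in the delay. Over a finite field we use instead the solvability of the latch and of the recurrences $x_{t+1}=u_tx_t$ in finite groups. Behaviours that are not closed need one more idea: we construct a clock so slow that a requirement of the form ``infinitely often'' can be met between every two of its ticks. Relative to that clock, the requirement is closed.

Our contributions are as follows.
\begin{itemize}
\item For every field, a presentation of the prop $\Laur$ generated by LTI behaviours and the conditions ``finite past'' and ``finite future'' (Theorem~\ref{thm.laur}). The proof builds on~\cite{FSR}.
\item For every finite field, a presentation of the prop $\Reg$ of all regular behaviours (Theorem~\ref{thm.main}). It extends a presentation of the sofic behaviours by finitely many equations.
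\item An exact criterion for a family of group equations to suffice, which shows that neither the regular nor the sofic behaviours are finitely presentable (Theorem~\ref{thm.groups}, Corollary~\ref{cor.finite}).
\item For every infinite field, a proof that signal flow graphs with a multiplier and constants $0,\pm1$ have no recursively enumerable sound and complete theory (Theorem~\ref{thm.infinite}).
\end{itemize}

\paragraph{Structure of the paper.}
After fixing notation in \S\ref{sec.prelim}, we define the behaviours in \S\ref{sec.systems}. We present $\Laur$ in \S\ref{sec.laur} and, independently, $\Reg$ in \S\ref{sec.reg}. The negative results and further comparisons are in \S\ref{sec.limits}. Two auxiliary constructions are proved in the appendix.

\section{Preliminaries}\label{sec.prelim}

A \textbf{prop} is a strict symmetric monoidal category whose monoid of objects is $(\mathbb N,+)$. A \textbf{symmetric monoidal theory} consists of generators and equations between the string diagrams built from them. We use the same name for a theory and the prop it presents, and write $\equiv$ for derivable equality.

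All our theories have four \textbf{black} generators: copy $1\to2$, discard $1\to0$, and their mirror images. They also have \textbf{operations} $n\to1$ and possibly \textbf{predicates} $1\to0$. They satisfy:
\begin{itemize}
\item[(A1)] the black generators form a special commutative Frobenius monoid;
\item[(A2)] every operation commutes with copying and discarding.
\end{itemize}
By (A2), algebraic terms in the operations define diagrams, and substitution is composition.

We write diagrams $n\to0$ as \textbf{formulas} in $n$ variables, following the standard correspondence with conjunctive queries~\cite{BSS}. The atom $p=r$ feeds two terms into the black cap, and $P(p)$ feeds a term into a predicate. The formula $\top$ discards all wires, $\phi\wedge\psi$ copies them into $\phi$ and $\psi$, and $\exists y$ closes the wire $y$ with the black unit. A single letter may stand for a tuple of variables.

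Equations (A1) and (A2) justify the following manipulations. Conjunction is associative and commutative with unit $\top$. Quantifiers may be renamed, permuted, and moved past conjuncts that do not mention their variables. Terms may be substituted in equations. Equality satisfies $(x=x)\equiv\top$ and $(x=y\wedge\phi(x))\equiv(x=y\wedge\phi(y))$, and we have the \textbf{one-point rule}
\[
\exists y\,(y=p\wedge\phi(y))\equiv\phi(p)\qquad(y\text{ not in }p).
\]
Bending wires gives a bijection between arrows $m\to n$ and arrows $m+n\to0$. Naming the wires turns each of the latter into an existentially quantified conjunction of atoms. It therefore suffices to prove completeness for formulas.

These rules do not make conjunction idempotent, nor do they allow a witness to be forgotten. Both must be derived before we can argue by implication. Write $\phi\vdash\psi$ for the equation $\phi\equiv\phi\wedge\psi$.

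\begin{lemma}\label{lem.logic}
Suppose that a theory derives the \textbf{absorption law}
\begin{equation}\label{eq.abs}
\phi(x,y)\wedge\exists y'\,\phi(x,y')\equiv\phi(x,y)
\end{equation}
for all formulas $\phi$ and all tuples $y$, including the empty one. Then $\vdash$ obeys the rules of regular logic, the logic of $=,\top,\wedge,\exists$. Moreover $\phi\equiv\psi$ iff $\phi\vdash\psi$ and $\psi\vdash\phi$.
\end{lemma}
\begin{proof}
For empty $y$, \eqref{eq.abs} is idempotence of $\wedge$, which gives reflexivity and projection. The general case is $\exists$-introduction. Transitivity, pairing, substitution, $\exists$-elimination and the equality rules follow from the manipulations above. If both entailments hold, then $\phi\equiv\phi\wedge\psi\equiv\psi$.
\end{proof}

\section{Time-invariant dynamical systems}\label{sec.systems}

A \textbf{signal} is an element of $k^\Z$, and its \textbf{ticks} are the times at which it is nonzero. The delay acts by $(sx)_t=x_{t-1}$, making $k^\Z$ a module over $R=k[s,s^{-1}]$. A \textbf{behaviour} $m\to n$ is a shift-invariant subset of $(k^{m+n})^\Z$. It is \textbf{closed} if it is closed in the product of discrete topologies. Behaviours form a prop under relational composition and cartesian product, and a diagram $\phi$ denotes a behaviour $\den\phi$.

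The prop $\LTI$ consists of the kernels of matrices over $R$; these are the closed linear behaviours~\cite{Wi}. The theory $\ihcor$ of~\cite{FSR} has as generators copy, discard, addition, zero, amplifiers, the delay, and their mirror images.

\begin{theorem}[Fong, Soboci\'nski and Rapisarda~\cite{FSR}]\label{thm.fsr}
For every field $k$, denotation is an isomorphism of props $\ihcor\to\LTI$.
\end{theorem}

Let $P^+$ be the set of signals that vanish for $t\ll0$, and $P^-$ the set of those that vanish for $t\gg0$. As $R$-modules these are $k((s))$ and $k((s^{-1}))$, and their intersection is $R$.

\begin{definition}
A \textbf{Laurent behaviour} is one of the form
\begin{equation}\label{eq.laur}
\{\,x\mid Cx=Ay-Bz\text{ for some }y\in(P^+)^a,\ z\in(P^-)^b\,\},
\end{equation}
where $A,B,C$ are matrices over $R$.
\end{definition}

Now let $k$ be finite. A \textbf{graph} $\Gamma$ is a finite directed multigraph, possibly empty, with a labelling $\lambda$ of its edges by elements of $k^n$. Paths are sequences of edges, and are biinfinite unless stated otherwise.

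\begin{definition}
A behaviour is \textbf{sofic} if it is the set of labels of the paths of a graph~\cite{LM}. Given sets $F^+,F^-$ of edges, a path is \textbf{accepting} if it meets $F^+$ at infinitely many positive times and $F^-$ at infinitely many negative times. A behaviour is \textbf{regular} if it is the set of labels of the accepting paths of some $(\Gamma,F^+,F^-)$; see~\cite{NP}.
\end{definition}

We write $\Laur$, $\Sof$ and $\Reg$ for the three classes. Each will turn out to be the image of a denotation functor, and hence a prop. Sofic behaviours are closed, by compactness.

\section{Presentation of $\Laur$}\label{sec.laur}

In this section $k$ is any field. By Theorem~\ref{thm.fsr}, $\ihcor$ derives (A1) and (A2), and proves that each mirrored generator is a transpose. So \S\ref{sec.prelim} applies, with the $R$-linear forms as terms.

The theory $\ihlaur$ extends $\ihcor$ by predicates $P^+,P^-$ and the following equations, where $P$ is either predicate and $p$ is any nonzero element of $R$:
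\begin{gather}
P(0)\equiv\top,\qquad \exists x\,P(x)\equiv\top,\qquad P(x)\wedge P(y)\equiv P(x)\wedge P(y+px),\tag{C1}\\
(P(x)\wedge px=0)\equiv(x=0),\qquad P(x)\equiv\exists y\,(P(y)\wedge x=py),\tag{C2}\\
\exists y\,(P^+(y)\wedge P^-(y-x))\equiv\top.\tag{C3}
\end{gather}
They are sound because $P^\pm$ are vector spaces over $K=k(s)$ and every signal can be cut in two at time $0$.

Write $\exists^\pm$ for quantification restricted to $P^\pm$. Every formula can be put in the form $\exists^+y\,\exists^-z\,(Cx=Ay-Bz)$. Indeed, the one-point rule gives each predicate its own bound variable, and Theorem~\ref{thm.fsr} replaces the rest of the formula by a kernel representation. The denotations are thus exactly the behaviours~\eqref{eq.laur}.

\begin{lemma}\label{lem.linabs}
$\ihlaur$ derives the absorption law.
\end{lemma}
\begin{proof}
We first show that a formula without free variables equals $\top$. Write it as $\exists^+y\,\exists^-z\,(Ay=Bz)$. Theorem~\ref{thm.fsr} permits elementary row operations. Together with (C1), it permits elementary changes of variables within $y$ and within $z$. Since $R$ is Euclidean, such operations diagonalise any one matrix. By (C2) we also have
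\begin{equation}\label{eq.scale}
\exists^\pm w\,\theta(pw)\equiv\exists^\pm w\,\theta(w)\qquad(p\ne0),
\end{equation}
and (C1) removes unused variables.

Diagonalising $A$ and using~\eqref{eq.scale} turns the system into $y=B_1z\wedge B_2z=0$. Diagonalise $B_2$. By (C2), each resulting equation $pz_i=0$ with $p\neq0$ lets us substitute $0$ for $z_i$. This leaves a system $y=B'z$. Diagonalise $B'$, undoing the effect of each row operation on the left side by a change of the variables $y$. After another use of~\eqref{eq.scale}, we have a conjunction of copies of $P^+(0)$ and $\exists w\,(P^+(w)\wedge P^-(w))$. These equal $\top$ by (C1) and by (C3) at $x=0$.

Now let $\phi$ be quantifier-free. Substitute $y'=y+w$ in the left side of~\eqref{eq.abs}. Subtract each atom of $\phi(x,y)$ from its counterpart, using (C1) for predicates. The result is $\phi(x,y)\wedge\exists w\,\phi(0,w)$, and its second conjunct equals $\top$. For general $\phi$, apply this case with the bound variables included in $y$, and then quantify them.
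\end{proof}

The next proof uses a familiar method from the model theory of modules~\cite{Pr}.

\begin{theorem}\label{thm.laur}
For every field $k$, denotation is an isomorphism of props $\ihlaur\to\Laur$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem.logic} and~\ref{lem.linabs}, it suffices to derive $\phi\vdash\psi$ whenever $\den\phi\subseteq\den\psi$. An implication between formulas that holds in all set-based models of a regular theory is provable in regular logic~\cite[D1.5]{Jo}. A model of our entailments is an $R$-module $W$ with submodules $W^+,W^-$ that are $K$-vector spaces and have sum $W$. We show that $\phi$ implies $\psi$ in every such triple.

For a torsion-free module $N$, let $E(N)$ be the triple consisting of
\[
\big((K\otimes_R N)\oplus(K\otimes_R N)\big)/\{(n,-n)\mid n\in N\}
\]
and the images of the two summands. Given a model, put $N=W^+\cap W^-$ and choose a complement $V^\pm$ to the $K$-span of $N$ in $W^\pm$. Addition $W^+\oplus W^-\to W$ is onto, with kernel $\{(n,-n)\mid n\in N\}$. Hence
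\[
(W,W^+,W^-)\cong E(N)\oplus(V^+,V^+,0)\oplus(V^-,0,V^-).
\]

Solution sets of formulas commute with direct sums and directed colimits. An implication therefore passes to summands, direct sums and directed colimits. In the model $k^\Z$ we have $N=R$, and $V^\pm\ne0$ because not all Laurent series are rational. So our implication holds in $E(R)$, $(K,K,0)$ and $(K,0,K)$. Every torsion-free $N$ is a directed union of free modules of finite rank, so $E(N)$ is a directed colimit of finite powers of $E(R)$. The implication thus holds in all three summands of every model.
\end{proof}

\section{Presentation of $\Reg$}\label{sec.reg}

Throughout this section $k$ is finite, with $q$ elements. We first present $\Sof$, and then add two predicates to reach $\Reg$.

\subsection{Syntax}

The operations are pointwise addition and multiplication, the constant signals $a\in k$, and $s,s^{-1}$. All generators of $\ihcor$ are definable from these and the black generators. Put
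\[
\bar x=x^{q-1},\qquad x\sqcup y=1-(1-\bar x)(1-\bar y).
\]
The \textbf{time reverse} of a formula exchanges $s$ and $s^{-1}$. Besides (A1) and (A2) we impose:
\begin{itemize}
\item[(A3)] the laws of commutative $k$-algebras, the law $x^q=x$, and the laws making $s,s^{-1}$ mutually inverse algebra homomorphisms;
\item[(A4)] $(x=y)\equiv(x-y=0)$, \ $(sx=0)\equiv(x=0)$, \ $(x=0\wedge y=0)\equiv(x\sqcup y=0)$;
\item[(A5)] $\exists y\,\big(\sum_{i<q}c_iy^i=0\big)\equiv\big(\prod_{a\in k}\sum_{i<q}c_ia^i=0\big)$, where $c_0,\dots,c_{q-1}$ are variables;
\item[(A6)] the latch equation $\exists b\,\big(s^{-1}b=\bar c\,\bar r+(1-\bar c)\bar b\big)\equiv\top$, and its time reverse.
\end{itemize}
This is a finite list of sound equations.

Modulo (A3), a term is a polynomial of degree less than $q$ in each shifted variable $s^ix_j$. Terms are therefore the same as \textbf{block maps}: arbitrary $k$-valued functions of a bounded window around the current time. We encode finite sets as subsets of powers of $k$, so that variables and terms may take values in any finite set. A term specified only on valid codes is given a default value elsewhere.

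A \textbf{local} formula is a conjunction of equations. It can impose any condition on a bounded window, at all times. We describe such conditions using a dummy time $t$, writing $x_{t+1}$ for $s^{-1}x$. The $\{0,1\}$-valued term that tests a condition $C$ is $[C]$.

For a finite group $G$, the \textbf{group equation} is
\begin{equation}
\exists x\,(u_t\in G\wedge x_t\in G\wedge x_{t+1}=u_tx_t)\equiv(u_t\in G).\tag{$E_G$}
\end{equation}
It is sound: put $x_0=1$ and solve in both directions. For a class $\G$ of finite groups, let $\TG$ consist of (A1)--(A6) and the equations $(E_G)$ for $G\in\G$.

A group \textbf{divides} $G$ if it is a quotient of a subgroup of $G$. Call $\G$ \textbf{rich} if every finite group divides some member of $\G$. The symmetric groups form a rich class. So do the groups $\mathrm{GL}_n(k)$, whose equations say that invertible time-varying linear recurrences have fundamental matrices.

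\subsection{Local reasoning}

\begin{lemma}\label{lem.local}
Equations \textup{(A1)--(A5)} have the following consequences.
\begin{itemize}
\item[(a)] Local formulas with the same denotation are derivably equal.
\item[(b)] Let $X(x,y)$ and $Y(x,z)$ be local. Suppose that terms $z=f(x,y)$ and $y=g(x,z)$ give mutually inverse bijections between their solutions, for each $x$. Then for every formula $\theta$,
\[
\exists y\,(X\wedge\theta(x,y))\equiv\exists z\,(Y\wedge\theta(x,g)).
\]
\item[(c)] Let $C\subseteq k^a\times k^b$ have projection $C'\subseteq k^a$. If the terms $p$ do not contain $y$, then $\exists y\,((p_t,y_t)\in C)\equiv(p_t\in C')$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (A4), we may take the formulas to be $p=0$ and $r=0$ with $p,r$ valued in $\{0,1\}$. Since $p\sqcup p=p$, the first formula can be duplicated, and each copy can be shifted. Thus $(p=0)\equiv(p_N=0)$, where $p_N=\bigsqcup_{|i|\le N}s^ip$. By compactness there is an $N$ such that $r$ vanishes at time $0$ whenever $p_N$ does. Then $p_N\sqcup r=p_N$ as block maps, so $(p=0)\equiv(p=0\wedge r=0)$. Exchange $p$ and $r$ to finish.

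(b) By (a), $(X\wedge z=f)\equiv(Y\wedge y=g)$. Conjoin $\theta(x,y)$, quantify $y$ and $z$, and apply the one-point rule on each side.

(c) By induction we may assume $b=1$. By (a), the condition can be written as $\sum_{i<q}c_i(p)y^i=0$. Apply (A5), and then (a).
\end{proof}

We use (a) without further mention and refer to (b) as a \emph{change of variables}. The lemma shows that choices of encodings and of local formulas are immaterial. In particular, $(E_G)$ amounts to the statement that
\[
\exists x\,(x_t\in G\wedge x_{t+1}=u_tx_t)\equiv\top
\]
for every $G$-valued term $u$. Substituting $u_{t+1}^{-1}$ for $u_t$ gives its time reverse. Consequently time reversal preserves derivability.

\subsection{Feedback}

Let $Q$ be a nonempty finite set. A \textbf{machine} on $Q$ is a term $f$ whose values are functions $Q\to Q$. For $z$ not occurring in $f$, put
\[
\Run_f(z)\ =\ \big(z_t\in Q\wedge z_{t+1}=f_t(z_t)\big).
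\]
Call $f$ \textbf{removable} if $\exists z\,\Run_f(z)\equiv\top$. A \textbf{hold} is a machine whose values are all constant functions or the identity.

We shall show that every machine is removable. The argument adapts the cascade decompositions of Krohn--Rhodes and Zeiger~\cite{KR,Ze}. Since absorption is not yet available, we need a bijection between runs at each step.

\begin{lemma}\label{lem.split}
Let $f$ be a machine on $Q=\{1,\dots,n\}$, where $n\ge2$. Let $o$ be a $Q$-valued term, $g$ a machine on $\{0,1\}$, and $C$ a local formula, none involving $z$. Suppose that all solutions of $C$ satisfy
\begin{equation}\label{eq.split}
[f_t(v)=o_{t+1}]=g_t([v=o_t])\qquad(t\in\Z,\ v\in Q).
\end{equation}
Then there is a machine $f'$ on $n-1$ states, depending also on $b$, such that
\[
C\wedge\exists z\,\Run_f(z)\equiv C\wedge\exists b\,\big(\Run_g(b)\wedge\exists y\,\Run_{f'}(y)\big).
\]
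If $f$ is a hold and $o$ is constant, then $f'$ is a hold.
\end{lemma}
\begin{proof}
Let $\iota_t\colon\{1,\dots,n-1\}\to Q\setminus\{o_t\}$ be the increasing bijection. Let $\kappa_t$ extend $\iota_t^{-1}$ by $\kappa_t(o_t)=1$. Let $\delta_t$ be constantly $o_t$ if $b_t=1$, and $\iota_t$ otherwise. Define $f'_t=\kappa_{t+1}f_t\delta_t$. The last assertion is immediate from this definition.

Assume $C$. Given a run $z$ of $f$, put $b_t=[z_t=o_t]$ and $y_t=\kappa_t(z_t)$. Then $b$ is a run of $g$ by~\eqref{eq.split}. Also $z_t=\delta_t(y_t)$, so $y$ is a run of $f'$.

Conversely, given runs $b$ and $y$, put $z_t=\delta_t(y_t)$. Then $[z_t=o_t]=b_t$, and hence $[f_t(z_t)=o_{t+1}]=b_{t+1}$. It follows that $\delta_{t+1}\kappa_{t+1}$ fixes $f_t(z_t)$. Thus $z_{t+1}=f_t(z_t)$ and $y_{t+1}=\kappa_{t+1}(z_{t+1})$. The two constructions are mutually inverse block maps, so we may change variables.
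\end{proof}

\begin{lemma}\label{lem.hold}
Every hold is removable.
\end{lemma}
\begin{proof}
For one state use the one-point rule, and for two use (A6). For more states, take $C=\top$ and $o$ constant in Lemma~\ref{lem.split}. Condition~\eqref{eq.split} holds with $g_t=\id$ when $f_t=\id$, and with a constant $g_t$ otherwise. Remove $f'$ by induction and $g$ by (A6).
\end{proof}

\begin{lemma}\label{lem.divide}
If $H$ divides $G$, then $(E_H)$ follows from $(E_G)$ and \textup{(A1)--(A6)}.
\end{lemma}
\begin{proof}
First let $H\le G$, and let $u$ be an $H$-valued term. Write a $G$-valued variable as $x_t=y_tc_t$, with $y_t\in H$ and $c_t$ in a fixed set of coset representatives. The recurrence $x_{t+1}=u_tx_t$ becomes $y_{t+1}=u_ty_t\wedge c_{t+1}=c_t$. Removing $c$ by Lemma~\ref{lem.hold} gives $(E_H)$.

Next let $H=G/N$, with a set-theoretic section $\sigma$. Write $x_t=\sigma(y_t)n_t$, with $y_t\in H$ and $n_t\in N$. The recurrence $x_{t+1}=\sigma(u_t)x_t$ becomes
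\[
y_{t+1}=u_ty_t\quad\wedge\quad n_{t+1}=\big(\sigma(u_ty_t)^{-1}\sigma(u_t)\sigma(y_t)\big)\,n_t.
\]
The coefficient of $n_t$ lies in $N$, so the subgroup case removes $n$. This leaves $(E_H)$.
\end{proof}

For the rest of \S\ref{sec.reg}, assume that $\G$ is rich.

\begin{proposition}\label{prop.remove}
In $\TG$ every machine is removable.
\end{proposition}
\begin{proof}
We use induction on $|Q|$, the case of one state being known. Let $u_t=f_t$ when $f_t$ is bijective, and $u_t=\id$ otherwise. By Lemma~\ref{lem.divide} we may introduce a bound variable $h$, valued in permutations of $Q$, with $h_{t+1}=u_th_t$. The change of variables $z_t=h_t(z'_t)$ replaces $f_t$ by $(u_th_t)^{-1}f_th_t$. It therefore suffices to treat machines whose values are the identity or are not surjective.

For such a machine, use Lemma~\ref{lem.hold} to introduce a bound variable $o$ subject to the following condition $C$: if $f_t=\id$ then $o_{t+1}=o_t$, and otherwise $o_{t+1}$ is the least state outside the image of $f_t$. Now~\eqref{eq.split} holds with $g_t=\id$ in the first case and $g_t=0$ in the second. Apply Lemma~\ref{lem.split}. Remove $y$ by induction, and then $b$ and $o$ by Lemma~\ref{lem.hold}.
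\end{proof}

\subsection{Presentation of $\Sof$}

For a graph $\Gamma$, let $\Path_\Gamma(e)$ be the local formula saying that $e$ is a path. Put
\[
\beta_\Gamma(x)=\exists e\,(\Path_\Gamma(e)\wedge x=\lambda(e)).
\]

Every formula $\exists y\,X(x,y)$ with $X$ local equals some $\beta_\Gamma$. To see this, choose $N\ge1$ so that the conditions in $X$ fit in windows of length $N+1$. The \textbf{block graph} of $X$ has as vertices and edges the words of lengths $N$ and $N+1$ that occur in solutions of $X$. An edge leads from its prefix to its suffix, and is labelled by the $x$-part of its first letter. Paths correspond to solutions by mutually inverse block maps, so a change of variables applies. Every vertex and edge of this graph lies on a path.

A label-preserving graph morphism $\pi\colon\Delta\to\Gamma$ is a \textbf{forward cover} if it is onto on vertices and, for each vertex $v$, every edge leaving $\pi(v)$ lifts to at least one edge leaving $v$. \textbf{Backward covers} are defined in the same way with incoming edges.

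\begin{lemma}\label{lem.cover}
If $\pi\colon\Delta\to\Gamma$ is a forward or backward cover of nonempty graphs, then $\beta_\Delta\equiv\beta_\Gamma$.
\end{lemma}
\begin{proof}
By time reversal we need only treat forward covers. A \emph{lifting} of an edge $e$ is a function that assigns to each vertex over $\src e$ an outgoing edge over $e$. Consider
\[
\exists d,\gamma\,\big(\Path_\Delta(d)\wedge\gamma_t\text{ is a lifting of }e_t\wedge d_t=\gamma_t(\src d_t)\big).
\]
Every edge over $e_t$ belongs to some lifting. Eliminating $\gamma$ by Lemma~\ref{lem.local}(c) therefore gives $\exists d\,(\Path_\Delta(d)\wedge e=\pi(d))$.

Alternatively, change variables from $d$ to $z=\src d$. This gives
\[
\Path_\Gamma(e)\wedge\exists\gamma\,\big(\gamma_t\text{ is a lifting of }e_t\wedge\exists z\,\Run_f(z)\big).
\]
Here $f_t(v)=\tgt\gamma_t(v)$ for $v$ over $\src e_t$, and all other vertices go to a fixed vertex over $\tgt e_t$. The change is invertible because, in every run, $z_{t+1}$ lies over $\tgt e_t=\src e_{t+1}$. Removing $z$ by Proposition~\ref{prop.remove} and $\gamma$ by Lemma~\ref{lem.local}(c) leaves $\Path_\Gamma(e)$.

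Equate the two results, conjoin $x=\lambda(e)$, and quantify $e$.
\end{proof}

As in~\cite{CDDLM}, completeness for sofic behaviours now comes from a subset construction.

\begin{theorem}\label{thm.sof}
If $k$ is finite and $\G$ is rich, denotation is an isomorphism of props $\TG\to\Sof$.
\end{theorem}
\begin{proof}
The formulas $\beta_\Gamma$ show that the image is $\Sof$. Let $\Gamma_1,\Gamma_2$ be block graphs with the same behaviour. If it is empty, so are both graphs, and we are done.

Otherwise, for a set $S$ of vertices and a word $w$, let $Sw$ be the set of ends of finite paths from $S$ labelled $w$. Let $V_i$ be the vertex set of $\Gamma_i$. Then $V_iw\ne\varnothing$ exactly when $w$ occurs in the behaviour. Let $\Gamma$ have the pairs $(V_1w,V_2w)$ for these words as vertices. Give it an edge labelled $a$ from $(S_1,S_2)$ to $(S_1a,S_2a)$ whenever the latter sets are nonempty.

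Let $\Delta_i$ have vertices $(S_1,S_2,v)$, where $(S_1,S_2)$ is a vertex of $\Gamma$ and $v\in S_i$. Each edge from $v$ to $v'$ labelled $a$ gives an edge from this vertex to $(S_1a,S_2a,v')$. The projection $\Delta_i\to\Gamma_i$ is a forward cover. The projection $\Delta_i\to\Gamma$ is a backward cover, since every element of $S_ia$ has an $a$-predecessor in $S_i$. By Lemma~\ref{lem.cover}, $\beta_{\Gamma_1}\equiv\beta_\Gamma\equiv\beta_{\Gamma_2}$.
\end{proof}

\subsection{Clocks}

Add predicates $L^+$ and $L^-$, denoting the signals with infinitely many positive ticks and infinitely many negative ticks respectively. Time reversal exchanges them. A formula without these predicates is called \textbf{sofic}. The new equations use three sofic formulas.
\begin{itemize}
\item $\Up(h)$ is the local formula saying that $h$ is $\{0,1\}$-valued and nondecreasing.
\item $z\prec_Nx$ says that at least $N$ ticks of $x$ lie strictly between any two ticks of $z$. Formally, it asserts a counter $n$ valued in $\{0,\dots,N\}$ with the following rules. If $z_t\ne0$, then $n_t=0$ and $n_{t+1}=N$. Otherwise $n_{t+1}=\max(0,n_t-[x_t\ne0])$. We write $\prec$ for $\prec_3$.
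\item $\Alt(x,c)$ says that either $c=\bar x$, or else $\Up(c)$ and $cx=0$. Formally, it asserts a signal $b$ with $b_{t+1}=b_t$, and imposes the first local condition where $b_t=0$ and the second elsewhere.
\end{itemize}
The theory $\TL$ extends $\TG$ by the following equations and their time reverses:
\begin{gather}
L^+(1)\equiv\top,\qquad L^+(x)\equiv\exists z\,(L^+(z)\wedge z\prec x),\tag{B1}\\
L^+(x)\wedge L^+(y)\equiv\exists z\,(L^+(z)\wedge z\prec x\wedge z\prec y),\tag{B2}\\
\Up(h)\wedge L^+(1-h)\equiv(h=0),\tag{B3}\\
\exists c\,(L^+(c)\wedge\Alt(x,c))\equiv\top,\tag{B4}\\
\exists h\,(\Up(h)\wedge L^+(h)\wedge L^-(1-h))\equiv\top.\tag{B5}
\end{gather}
They are sound. Equations (B1) and (B2) provide slower clocks. Equation (B3) says that a nondecreasing bit which keeps returning to zero is zero. Equation (B4) says that $x$ either ticks for ever or stops, and (B5) chooses an origin of time. By Theorem~\ref{thm.sof}, $\prec_N$ equals its own time reverse, and $z\prec x$ equals $z\prec\bar x$. Hence $L^\pm(x)\equiv L^\pm(\bar x)$.

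\begin{lemma}\label{lem.normal}
$\TL$ derives the absorption law. Every formula is derivably equal to one of the form
\[
\alpha_\Gamma(x)=\exists e\,\big(\Path_\Gamma(e)\wedge x=\lambda(e)\wedge L^-([e\in F^-])\wedge L^+([e\in F^+])\big).
\]
\end{lemma}
\begin{proof}
For a sofic formula $\Phi$ with distinguished variables $a,b$, put
\[
\langle\Phi\rangle=\exists a,b\,(\Phi\wedge L^-(a)\wedge L^+(b)),\qquad
\Phi^\downarrow=\exists a',b'\,(\Phi(a',b')\wedge a\prec a'\wedge b\prec b').
\]
Using (B1) to supply missing predicates and (B2) to merge repeated ones, we can write any formula as $\langle\Phi\rangle$. Passing to the block graph gives $\alpha_\Gamma$, where $F^-$ and $F^+$ record the ticks of $a$ and $b$.

The same equations give $\langle\Phi\rangle\equiv\langle\Phi^\downarrow\rangle$ and $\langle\Phi\rangle\wedge\langle\Psi\rangle\equiv\langle\Phi^\downarrow\wedge\Psi^\downarrow\rangle$. Therefore
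\[
\langle\Phi\rangle\wedge\exists y\,\langle\Phi\rangle
\equiv\langle\Phi^\downarrow\wedge(\exists y\,\Phi)^\downarrow\rangle
\equiv\langle\Phi^\downarrow\rangle\equiv\langle\Phi\rangle,
\]
where the middle step is Theorem~\ref{thm.sof}.
\end{proof}

We may now argue in regular logic, using any true inclusion between sofic formulas. One such inclusion says that $z\prec y$ and $y\prec_Nx$ imply $z\prec_{2N}x$. Repeated use of (B1) and (B2) thus gives, for $m,N\ge1$,
\begin{gather}
\textstyle\bigwedge_{i=1}^mL^\pm(x_i)\ \vdash\ \exists z\,\big(L^\pm(z)\wedge\bigwedge_{i=1}^m z\prec_Nx_i\big),\label{eq.slow}\\
L^\pm(z)\wedge z\prec x\ \vdash\ L^\pm(x).\label{eq.fast}
\end{gather}

\begin{proposition}\label{prop.safe}
If $\den\phi\subseteq\den\Psi$ and $\Psi$ is sofic, then $\phi\vdash\Psi$.
\end{proposition}
\begin{proof}
Write $\phi$ as $\alpha_\Gamma$. Let $U$ be the set of vertices from which no cycle through an edge of $F^+$ can be reached, and put $h=[\src e\in U]$. No edge leads out of $U$, so $\Path_\Gamma(e)\vdash\Up(h)$.

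A path inside $U$ cannot use an edge of $F^+$ twice. For $N=|F^+|+3$ we therefore have the sofic inclusion
\[
\Path_\Gamma(e)\wedge z\prec_N[e\in F^+]\ \vdash\ z\prec 1-h.
\]
By~\eqref{eq.slow}, \eqref{eq.fast} and (B3), it follows that $\Path_\Gamma(e)\wedge L^+([e\in F^+])\vdash h=0$.

Together with the time-reversed argument, this gives $\phi\vdash\beta_{\Gamma'}$. Here $\Gamma'$ is the subgraph induced on the vertices that can reach a cycle through $F^+$ and can be reached from a cycle through $F^-$. Every finite path in $\Gamma'$ extends to an accepting path in $\Gamma$. So $\den{\beta_{\Gamma'}}$ lies in the closure of $\den\phi$, and hence in the closed set $\den\Psi$. Theorem~\ref{thm.sof} gives $\beta_{\Gamma'}\vdash\Psi$.
\end{proof}

\subsection{Completeness for regular behaviours}

To apply Proposition~\ref{prop.safe} to an arbitrary inclusion, we need a clock that some accepting path can keep pace with. A deterministic automaton supplies one. Given a one-sided infinite input, call a state \textbf{recurrent} if the automaton visits it infinitely often.

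\begin{lemma}\label{lem.det}
Let $F$ be a set of edges of a graph $\Gamma$. There is a finite deterministic automaton $D$, with total transition function, that has the following property. Suppose $w=w_0w_1\cdots$ labels a one-sided path from a vertex $p$ that meets $F$ infinitely often. Then there are a recurrent state $d$ and a path $\rho$ from $p$ labelled $w$ such that $\rho$ meets $F$ during $[t,t')$ whenever
\begin{itemize}
\item[(i)] $D$ is in state $d$ at the times $t<t'$, and
\item[(ii)] $D$ visits only recurrent states from time $t$ on.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app.det}.
\end{proof}

\begin{theorem}\label{thm.main}
If $k$ is finite and $\G$ is rich, denotation is an isomorphism of props $\TL\to\Reg$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem.normal} identifies the image as $\Reg$. It remains to derive $\phi\vdash\alpha_\Gamma$ from $\den\phi\subseteq\den{\alpha_\Gamma}$.

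Let $D$ be the automaton of Lemma~\ref{lem.det} for $(\Gamma,F^+)$. Let $\chi^+(x,h,z^+)$ assert that there are signals $r$, $y$ and $c_d$, one for each state $d$ of $D$, such that:
\begin{enumerate}
\item $r$ takes values in the states of $D$, and $r_{t+1}$ is the successor of $r_t$ on $x_t$ if $h_t=1$, and the initial state otherwise;
\item $L^+(c_d)$ and $\Alt([r=d],c_d)$ hold for every $d$;
\item $y\prec h$, and $y\prec c_d$ for every $d$;
\item $z^+\prec_4y$.
\end{enumerate}
Define $\chi^-(x,h,z^-)$ by time reversal, using $1-h$ and the automaton for the reversed graph and $F^-$. Put
\[
\chi=\phi\wedge\exists h\,\big(\Up(h)\wedge L^+(h)\wedge L^-(1-h)\wedge\chi^+\wedge\chi^-\big).
\]
We can introduce $h$ by (B5), the runs by Proposition~\ref{prop.remove}, the signals $c_d$ by (B4), and the remaining clocks by~\eqref{eq.slow}. Hence
\begin{equation}\label{eq.chi}
\phi\vdash\exists z^-,z^+\,\big(\chi\wedge L^-(z^-)\wedge L^+(z^+)\big).
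\end{equation}

We claim that $\den\chi\subseteq\den\Psi$, where $\Psi$ is the sofic formula
\[
\exists e\,\big(\Path_\Gamma(e)\wedge x=\lambda(e)\wedge z^-\prec[e\in F^-]\wedge z^+\prec[e\in F^+]\big).
\]
Take a solution of $\chi$ together with its witnesses. The signal $h$ has a first tick, which we may place at time $0$. From then on, $r$ is the run of $D$ on $x_0x_1\cdots$. Since $x\in\den\phi$, some accepting path has label $x$; let $p$ be its vertex at time $0$. Replace its future by the path $\rho$ of Lemma~\ref{lem.det}, and replace its past in the same way. The halves meet at $p$ and form a path $e$ labelled $x$.

By condition~2, $c_d=[r=d]$ if $d$ is recurrent. If $d$ is not recurrent, it is never visited at or after a tick of $c_d$. Between any two ticks of $z^+$ lie ticks $t_1<t_2<t_3<t_4$ of $y$. The interval $(t_1,t_2)$ contains a tick of $h$ and of every $c_d$. So $t_2>0$, and only recurrent states are visited from $t_2$ on. Each recurrent state is visited at least three times in $(t_2,t_3)$ and three times in $(t_3,t_4)$. By Lemma~\ref{lem.det}, $e$ meets $F^+$ at least five times in $(t_2,t_4)$. Thus $z^+\prec[e\in F^+]$. The argument for $z^-$ is symmetric, and the claim follows.

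Proposition~\ref{prop.safe} now gives $\chi\vdash\Psi$. By~\eqref{eq.fast}, $\Psi\wedge L^-(z^-)\wedge L^+(z^+)\vdash\alpha_\Gamma$. Combining these with~\eqref{eq.chi} yields $\phi\vdash\alpha_\Gamma$.
\end{proof}

The predicate $P^+$ is defined by $\exists h\,(\Up(h)\wedge L^-(1-h)\wedge(1-h)x=0)$, and $P^-$ by its time reverse. Over a finite field, $\Reg$ therefore contains $\LTI$, $\Laur$ and $\Sof$, and the one theory $\TL$ proves all their equations.

\section{Limits of axiomatisation}\label{sec.limits}

We now examine the two hypotheses of Theorem~\ref{thm.main}.

\subsection{The group equations}

To show that a group equation is not derivable, we interpret the diagrams on a smaller algebra of signals, obtained from topological dynamics. A \textbf{flow} is a nonempty compact metrisable zero-dimensional space $X$ with a homeomorphism $T$. It is \textbf{minimal} if it has no nonempty proper closed invariant subset. In a minimal flow every orbit visits every nonempty open set with bounded gaps, so both halves of each orbit are dense.

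For a finite group $G$ and a continuous $v\colon X\to G$, the flow $X\times_vG$ has the map $(\xi,g)\mapsto(T\xi,v(\xi)g)$. A \textbf{solution} for $v$ is a continuous $f\colon X\to G$ with $f(T\xi)=v(\xi)f(\xi)$.

\begin{lemma}\label{lem.flow}
Let $S$ be a nonabelian finite simple group. There is an infinite minimal flow $X$ such that some continuous $u\colon X\to S$ has no solution, while every continuous map from $X$ to a finite group not divided by $S$ has a solution.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.flow}.
\end{proof}

\begin{theorem}\label{thm.groups}
Let $k$ be finite and let $\G$ be a class of finite groups. The following are equivalent: \textup{(i)} $\G$ is rich; \textup{(ii)} $\TG$ is complete for $\Sof$; \textup{(iii)} $\TL$ is complete for $\Reg$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm.sof} and~\ref{thm.main} show that (i) implies the others. Suppose $\G$ is not rich. Every finite group embeds in a nonabelian simple alternating group, so some such group $S$ divides no member of $\G$. We construct a model of $\TL$ in which $(E_S)$ fails.

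Take $X$ and $u$ from Lemma~\ref{lem.flow}, and fix $\xi\in X$. Call a signal \emph{sampled} if it has the form $t\mapsto f(T^t\xi)$ for a continuous $f\colon X\to k$. Let $W$ consist of the signals that agree with a sampled signal near $+\infty$, and with a possibly different one near $-\infty$. It is closed under the operations. Interpret diagrams as relations on $W$, giving $L^\pm$ their usual meanings. By minimality, near each end of time a member of $W$ either vanishes or ticks with bounded gaps.

Equations (A1)--(A4) and (B3) hold in this interpretation. For the others we must find the existential witnesses in $W$. We treat one direction of time, the other being symmetric.

In (A5), the witness can be chosen as a pointwise function of the coefficients. In (A6), take any run $b$ of the latch. Near an end where $c$ ticks with bounded gaps, $b$ is a block map of $(c,r)$. Near an end where $c$ vanishes, $b$ is constant. So $b\in W$.

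For $(E_G)$ with $G\in\G$, the coefficient agrees near each end with the sample of a continuous map, which is $G$-valued by density. This map has a solution. Near that end, any solution of the recurrence differs from the sampled one by a constant right factor. It therefore lies in $W$.

The counter witnessing $z\prec x$ is a block map of $(x,z)$ near an end where $z$ ticks with bounded gaps. Near an end where $z$ vanishes, it is monotone and so eventually constant. Thus $\prec$ has its usual meaning on $W$. So does $\Alt$, whose witness is constant. Equations (B4) and (B5) need only $\bar x$ and step functions, which lie in $W$.

For (B1) and (B2), suppose that $L^+(x)$ and $L^+(y)$ hold. There are $t_0$ and $N$ such that, after $t_0$, any $N$ consecutive times contain three ticks of each. An infinite minimal flow has no periodic points. Hence $\xi$ has a clopen neighbourhood disjoint from its first $N$ translates. Sample the indicator of this neighbourhood, and set the result to zero before $t_0$. This is a clock $z\in W$ with $L^+(z)$, $z\prec x$ and $z\prec y$.

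Finally, suppose that the recurrence whose coefficient is the sample of $u$ had a solution in $W$. Near $+\infty$ it would be the sample of a continuous map $f$. By density, $f$ would be $S$-valued and a solution for $u$, which is impossible. So $(E_S)$ is derivable in neither theory.
\end{proof}

\begin{corollary}\label{cor.finite}
Over a finite field, $\Sof$ and $\Reg$ are finitely generated props, but neither has a finite presentation on any set of generators.
\end{corollary}
\begin{proof}
Our signatures are finite. Given a finite presentation, translate between its generators and ours. Its translated equations, together with equations saying that each of our generators equals its double translation, form a finite complete theory on our signature. By Theorem~\ref{thm.sof} or~\ref{thm.main}, these equations are derivable using finitely many group equations. But no finite class of groups is rich.
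\end{proof}

\subsection{Infinite fields}

Pogudin, Scanlon and Wibmer~\cite{PSW} proved undecidability results for polynomial difference equations in sequences. With hidden variables available, a standard simulation of counters gives what we need over every infinite field.

\begin{theorem}\label{thm.infinite}
Let $k$ be infinite. The valid equations between diagrams built from the black generators, $+$, $\times$, $0$, $\pm1$, $s$ and $s^{-1}$ are not recursively enumerable. In particular, they have no recursively enumerable sound and complete axiomatisation.
\end{theorem}
\begin{proof}
These diagrams can impose, at all times, any Boolean combination of integer polynomial equations on a window. Indeed, $p\ne0$ is expressed by $\exists y\,(py=1)$, and a disjunction of two systems by their pairwise products.

Let $M$ be a two-counter machine started with empty counters. The set of such machines that never halt is not recursively enumerable~\cite{Mi}. Encode the control state by bits, and add a state \emph{idle}. Use a hidden constant signal $a\ne0$, and represent the counter value $n$ by $a^n$.

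From \emph{idle}, the system may stay idle or enter the initial state with both registers equal to $1$. An increment multiplies a register by $a$, and is allowed only if the result is not $1$. A zero test compares the register with $1$, and a decrement of a nonzero counter divides it by $a$. The halting state persists.

After leaving \emph{idle}, the system follows $M$ exactly, with counter values below the multiplicative order of $a$. An infinite field has nonzero elements of order exceeding any given bound. Hence some trajectory visits both \emph{idle} and the halting state iff $M$ halts.

Let $\phi(i,j)$ describe the system with everything hidden except the indicators $i,j$ of these two states. The equation
\[
\phi\ \equiv\ \phi\wedge\exists b\,\big(sb=b\wedge bi=0\wedge(1-b)j=0\big)
\]
says that $i=0$ or $j=0$ on every trajectory. It is computable from $M$, and is valid iff $M$ never halts.
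\end{proof}

\subsection{Comparison to other axiomatisations}

The idea of one equation per finite group comes from Conway's identities for regular expressions~\cite{Co}. Krob~\cite{Kr} proved those identities complete, and \'Esik~\cite{Es} established the divisibility criterion for iteration theories. Theorem~\ref{thm.groups} is modelled on that criterion. Our equations differ in asserting only that a biinfinite solution exists, with no initial state and no distinguished fixed point.

Complete calculi are also known for deterministic sequential circuits~\cite{GKS} and for rational functions on finite words~\cite{BLM}. The finite axiomatisation of automata in~\cite{PZ} does not conflict with Corollary~\ref{cor.finite}, since its wires carry languages and it concerns a different prop. On the logical side, the axiomatisation of monadic second-order arithmetic~\cite{Si} and its description as a model companion~\cite{GG} handle B\"uchi conditions on one-sided time, within classical logic. Theorem~\ref{thm.main} uses only the replacement of a subdiagram by an equal one. To our knowledge, no presentation of $\Laur$ or $\Reg$ has been given before.

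\section{Conclusion}

The diagrammatic account of behaviours in~\cite{FSR} extends past closed systems. Over any field, biinfinite streams and Laurent series can be mixed in one complete linear calculus. Over a finite field, a multiplier, constants and two predicates suffice to express all regular behaviours, and their equations follow from a finite list together with the group equations. Infinitely many of the latter are necessary, and the nonlinear theory has no effective counterpart over infinite fields.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem.det}}\label{app.det}

We combine the breakpoint construction~\cite{MH,CY} with the merging argument used in determinisation~\cite{Mc}. The details are included because we need to know when the path meets $F$.

\begin{proof}
First fix $p$. For a set $S$ of vertices and a letter $a$, let $S*a\subseteq Sa$ consist of the ends of edges in $F$ that start in $S$ and have label $a$. A \emph{configuration} is a pair $(S,U)$ with $U\subseteq S$. On reading $a$ it moves to
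\[
(Sa,\ S*a)\quad\text{if }U=S,\qquad\qquad(Sa,\ Ua\cup S*a)\quad\text{otherwise}.
\]
It is a \emph{breakpoint} if $U=S\ne\varnothing$. A \emph{thread} starts at some time $i$ in $(\{v\},\varnothing)$, where $v\in\{p\}w_0\cdots w_{i-1}$, and then reads the rest of $w$. Its second component collects the vertices reached through $F$ since the previous breakpoint, or since the start. A thread is \emph{good} if it has infinitely many breakpoints.

In a good thread, each vertex present at a breakpoint is reached through $F$ from a vertex present at the previous one. By K\"onig's lemma, some path from $p$ labelled $w$ meets $F$ between every two breakpoints of that thread.

A good thread exists. Let $v_0,v_1,\dots$ be the vertices of the path in the hypothesis, and put $S_i(t)=\{v_i\}w_i\cdots w_{t-1}$. For $i\le j\le t$ we have $S_i(t)\supseteq S_j(t)\ne\varnothing$. Call $i,j$ equivalent if $S_i(t)=S_j(t)$ for some $t$, and hence for all later $t$. Pairwise inequivalent indices give a strictly decreasing chain of sets, so there are finitely many classes. Choose $i$ in an infinite class, and start a thread at time $i$ from $v_i$.

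Suppose this thread has no breakpoint after some time $b\ge i$. Choose $j$ equivalent to $i$, so large that the given path meets $F$ during $[b,j)$. For $t\ge j$, the second component of the thread contains $S_j(t)$. This set eventually equals the first component $S_i(t)$, giving another breakpoint. So the thread is good.

The automaton $D_p$ stores the set of vertices reachable from $p$ and a list, without repetitions, of the current configurations of all threads. On each letter it updates the entries, deletes those that repeat an earlier entry, and appends any missing configurations of new threads in a fixed order. It also records which positions were just deleted. It has finitely many states.

The position of a thread in the list never increases. The position of a good thread therefore settles at some $m$. Thereafter the list has at least $m$ entries, and none of the first $m$ is deleted. Every recurrent state must then have these two properties.

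Let $t_0$ be the first time from which only recurrent states are visited. From $t_0$ on, entry $m$ follows a single thread. This thread eventually agrees with the good one, and so is itself good. Take $\rho$ to be its path from K\"onig's lemma, and take $d$ to be a recurrent state whose entry $m$ is a breakpoint. These have the required property.

Finally, let $D$ be the product of the automata $D_p$. Each recurrent state of $D$ has recurrent components, and each recurrent state of $D_p$ is a component of a recurrent state of $D$. So $D$ works for every $p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.flow}}\label{app.flow}

\begin{proof}
We build a tower of flows, keeping the skew product with $S$ minimal throughout.

Enumerate $S$ as $g_1,\dots,g_m$, and consider the substitution $g\mapsto(g_1g)\cdots(g_mg)$. The image of each letter contains every letter. The subshift $Y\subseteq S^\Z$ that it generates is therefore minimal, as for any primitive substitution~\cite{Qu}. It is also invariant under right multiplication by $S$. Let $X_0$ be the image of $Y$ under $\partial y=(y_{t+1}y_t^{-1})_t$, with the left shift, and put $u(\xi)=\xi_0$. The map $y\mapsto(\partial y,y_0)$ is an isomorphism $Y\to X_0\times_uS$. So this skew product is minimal.

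Suppose now that $X\times_uS$ is minimal, that $S$ does not divide $G$, and that $v\colon X\to G$ is continuous. Choose a minimal subset $M$ of $X\times_{(v,u)}(G\times S)$. Its right translates by $G\times S$ are minimal, so any two are equal or disjoint. Let $H\le G\times S$ be the stabiliser of $M$.

By minimality, $M$ projects onto $X\times S$. For each $\sigma\in S$ it therefore contains points $(\xi,g,1)$ and $(\xi,g',\sigma)$, and so $(g^{-1}g',\sigma)\in H$. Thus $H$ projects onto $S$, and $H\cap(1\times S)$ is normal in $1\times S$. If this intersection were trivial, $H$ would embed in $G$, and $S$ would divide $G$. Since $S$ is simple, we conclude that $1\times S\subseteq H$.

It follows that $M=X'\times S$ for a subflow $X'\subseteq X\times_vG$ that projects onto $X$. Pulling $u$ and $v$ back to $X'$, we see that $X'\times_uS$ is minimal and that the $G$-coordinate is a solution for $v$.

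A flow admits only countably many continuous maps to a given finite set. We can therefore iterate this step from $X_0$ so that every eligible pair $(G,v)$, on every stage, is eventually treated. Let $X$ be the inverse limit. Every continuous map from $X$ to a finite set factors through some stage, so all the required solutions exist.

The flow $X\times_uS$ is an inverse limit of minimal flows, and is thus minimal. So is its factor $X$. There is no solution for $u$, since its graph would be a proper closed invariant subset of $X\times_uS$. Finally, if $X$ were finite, $X\times_uS$ would be a single finite cycle. The group $S$ acts faithfully on it by automorphisms and would have to be cyclic, which it is not.
\end{proof}

\end{document}
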